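# Exact Free Energy of the Transverse Field Hopfield Model and Validity of the Quasi-Static Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the equilibrium free energy of the Hopfield model with independent binary patterns in a uniform transverse field, for every positive load $\alpha$, temperature and field $\Gamma$. Replica symmetry is not assumed. At Trotter size $M$ the free energy is given by a max–min formula over matrices, and it lies within $O(M^{-2})$ of the quantum value. We prove that this formula has an optimizer with the structure that Okajima and Kabashima used under replica symmetry: it is circulant, it is quasi-static, and at most one pattern is condensed. The free energy, including the case $M=\infty$, is thus expressed through one spin with a ferromagnetic retarded self-interaction and a scalar Parisi order parameter. In contrast, the static approximation, even with replica symmetry breaking, strictly overestimates the free energy at all these parameters. Its error is at most $\alpha\sqrt\Gamma$. Metastable states are not treated.

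## I. Introduction

The Hopfield model [1] is the basic statistical mechanical model of associative memory, and its replica analysis [2] is four decades old. Its free energy at extensive load was identified rigorously only recently, by Ali, Boursier, Chen, Ho, Issa and Mourrat [3]; see also [4].

In a transverse field the order parameters depend on two imaginary times. Nishimori and Nonomura [5] discarded this dependence by the static approximation (SA) [6], which is exact for a sublinear number of patterns [7]. Okajima and Kabashima [8] retained it in a replica symmetric calculation at finite Trotter size. They took the order parameters to be circulant, allowed one pattern to condense, and imposed the *quasi-static ansatz* (qSA): overlaps between distinct replicas do not depend on imaginary time. They argued that qSA is locally stable whenever replica symmetry is, and found numerically that SA has a small error. This leaves three questions. What is the true free energy? Is the assumed structure globally correct, also where replica symmetry fails? How accurate is SA?

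The closest rigorous quantum results concern the Sherrington–Kirkpatrick model. Manai and Warzel proved a Parisi formula over operator-valued paths, and reduced it to scalar paths *provided* the self-overlap is invariant under time shifts [9]. In [10] they obtain the reduction for a self-overlap-corrected model, and state the invariance for the true model as a conjecture. Leschke et al. showed that SA fails for that model at weak disorder [11]. These results do not cover the Hopfield model, whose disorder is neither Gaussian nor of convex type.

We answer the three questions for the equilibrium free energy. The main new step is to attach weakly coupled oscillators to the patterns. They record two-time correlations in single-time observables, to which reflection positivity applies. This yields the circulant property and the ferromagnetic sign of the effective interaction. The sign in turn reduces the problem to a single pattern.

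Section II states the formula and the structure theorem. Section III proves them at finite Trotter size, and Section IV passes to the quantum limit. Section V treats SA. Two classical calculations are placed in the appendices.

## II. Exact Solution of the Transverse Field Hopfield Model

Fix $\alpha,\beta,\Gamma\in(0,\infty)$ and $P=\lfloor\alpha N\rfloor$. Let $\xi=(\xi_i^\mu)$ be an $N\times P$ matrix of independent uniform signs, and set

$$-\hat{\mathcal H}=V(\hat\sigma^z)+\Gamma\sum_i\hat\sigma_i^x,\qquad V(a)=\sum_{i<j}J_{ij}a_ia_j,\qquad J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu .$$

Let $\nu$ be the path measure of $e^{\beta\Gamma\hat\sigma^x}$, on $\pm1$ paths on the circle of length $\beta$. With $\eta=\beta/M$, the Suzuki–Trotter and quantum partition functions are

$$Z_M=\int e^{\eta\sum_{t=0}^{M-1}V(\sigma(t\eta))}d\nu^{\otimes N},\qquad Z_\infty=\operatorname{Tr}e^{-\beta\hat{\mathcal H}}=\int e^{\int_0^\beta V(\sigma(\tau))d\tau}d\nu^{\otimes N}.\tag{1}$$

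For a single path put

$$s=\sqrt\eta\,(\sigma(t\eta))_t\in\mathbb R^M,\qquad \mathsf e=M^{-1/2}(1,\dots,1)^{\mathsf T},\qquad u(z)=\log\int e^{z\cdot s}d\nu .$$

Thus $|s|^2=\beta$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm. Recall that $\|\xi\|^2/N\to(1+\sqrt\alpha)^2$.

### A. The variational formula

A *Parisi path* of dimension $D$ is a right-continuous nondecreasing map $\pi$ from $[0,1)$ to symmetric $D\times D$ matrices with $0\preceq\pi\preceq I$. These paths form a compact subset of $L^1$.

Suppose first that $\pi=\pi_\ell$ on $[x_\ell,x_{\ell+1})$, where $0=x_0<\dots<x_{r+1}=1$. Put $\pi_{-1}=0$, $\pi_{r+1}=I$ and $z_\ell\sim\mathcal N(0,\pi_\ell-\pi_{\ell-1})$. Given $\phi:\mathbb R^D\to\mathbb R$, define

$$\phi^{(r+1)}=\phi,\qquad \phi^{(\ell-1)}(z)=\frac1{x_\ell}\log\mathbb E\,e^{x_\ell\phi^{(\ell)}(z+z_\ell)},\qquad \mathcal V_\phi(\pi)=\phi^{(-1)}(0).\tag{2}$$

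The step $\ell=0$ is a plain expectation. If $\pi_r\prec I$, put $\Delta_\ell=\sum_{j>\ell}x_j(\pi_j-\pi_{j-1})$ and define the Crisanti–Sommers entropy by

$$2S(\pi)=\log\det\Delta_r+\sum_{\ell=1}^r\frac1{x_\ell}\log\frac{\det\Delta_{\ell-1}}{\det\Delta_\ell}+\operatorname{Tr}\pi_0\Delta_0^{-1}.\tag{3}$$

Appendix A extends both functionals to all paths, with $\mathcal V_\phi$ continuous and $S\in[0,\infty]$ lower semicontinuous. For $b\in\mathbb R$, an $M\times M$ matrix $A\succ0$ and $D=M$, let

$$\mathcal P_M(b,A,\pi)=-\frac{\alpha\beta+b^2}2+\frac\alpha2\big(M-\operatorname{Tr}A^2+\log\det A^2\big)+\alpha S(\pi)+\mathcal V_{u(b\mathsf e+\sqrt\alpha A\,\cdot)}(\pi).\tag{4}$$

Here $b/\sqrt\beta$ plays the role of the retrieval overlap. The matrices $A^2$ and $A\pi A$ are the self-overlap and the replica overlap of the Hubbard–Stratonovich fields.

**Theorem 1.** *For $2\le M\le\infty$, $-(\beta N)^{-1}\log Z_M$ converges in $L^1$ to a constant $f_M$. For finite $M$,*

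$$-\beta f_M=\max_{b\ge0,\ A\succ0}\ \min_\pi\ \mathcal P_M(b,A,\pi),\tag{5}$$

$$0\le f_\infty-f_M\le\tfrac12(1+\sqrt\alpha)^2\sinh^2(\beta\Gamma/M).\tag{6}$$

### B. The quasi-static solution

Let $\omega_k=2\pi k/\beta$ and $\hat s_k=\beta^{-1/2}\int_0^\beta e^{i\omega_k\tau}\sigma(\tau)d\tau$. For finite $M$, the integral is replaced by its Riemann sum over the slices, and $-M/2<k\le M/2$. For numbers $\lambda_k=\lambda_{-k}>0$ and a *scalar* Parisi path $q$, define

$$\mathcal Q_M(b,\lambda,q)=-\frac{b^2}2+\frac\alpha2\sum_k(1-\lambda_k+\log\lambda_k)+\alpha S(q)+\mathcal V_{\phi_{\rm eff}}(q),$$

$$\phi_{\rm eff}(z)=\log\int\exp\Big[(b+\sqrt{\alpha\lambda_0}\,z)\hat s_0-\frac\alpha2\hat s_0^2+\frac\alpha2\sum_{k\ne0}(\lambda_k-1)|\hat s_k|^2\Big]d\nu .$$

If $A^2$ is circulant with eigenvalues $\lambda_k$, then $\mathcal P_M(b,A,q\,\mathsf e\mathsf e^{\mathsf T})=\mathcal Q_M(b,\lambda,q)$. To see this, integrate the nonzero modes in the first step of (2) and use $\sum_k|\hat s_k|^2=\beta$.

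For $k\ne0$ put $\hat q_k=\alpha(\lambda_k-1)$ and $\chi_k=(2/\alpha)\,\partial_{\lambda_k}\mathcal V_{\phi_{\rm eff}}(q)$, differentiating in $\lambda_k$ alone. Thus $\chi_k$ is the mean of $|\hat s_k|^2$ for the effective spin. Put also $\hat q_0=\alpha[\lambda_0(1-\sup q)-1]$.

**Theorem 2.** *For every $2\le M\le\infty$ there are $b\ge0$, numbers $\lambda_k=\lambda_{-k}\ge1$ with $\alpha\sum_k(\lambda_k-1)\le\beta(1+\sqrt\alpha)^2$, and a scalar Parisi path $q$ such that*

$$-\beta f_M=\mathcal Q_M(b,\lambda,q)=\min_{q'}\mathcal Q_M(b,\lambda,q').$$

*They satisfy the equations of state*

$$b=\partial_b\mathcal V_{\phi_{\rm eff}}(q),\qquad \hat q_k=\frac{\alpha\chi_k}{1-\chi_k}\quad(k\ne0).\tag{7}$$

*The effective interaction is ferromagnetic: $\sum_k\hat q_ke^{i\omega_k\tau}\ge0$ at every slice $\tau$, and at every $\tau$ if $M=\infty$. For finite $M$, the corresponding triple $(b,A,q\,\mathsf e\mathsf e^{\mathsf T})$ attains the maximum and the minimum in (5).*

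When $q$ is constant, the effective spin and (7) are those of [8] under qSA, with our $\chi_k$ equal to their $\eta\chi_k$. The ferromagnetic sign is what their use of Griffiths' inequality requires.

We do not claim that the optimizer is unique. If (7) has several solutions, (5) selects among them. One cannot simply maximize $\min_q\mathcal Q_\infty$ over $\lambda$. A square wave has $|\hat s_1|^2=4\beta/\pi^2$, so for $\beta>\pi^2/4$ that expression diverges as $\lambda_{\pm1}\to\infty$.

## III. Analysis under Finite Trotter Size

In this section $M$ is finite, and constants may depend on it. An event is *negligible* if, for some $c>0$, its Gibbs probability is at most $e^{-cN}$ with probability tending to one over the disorder. A quantity *concentrates* on a closed set if, for each $\epsilon>0$, being at distance more than $\epsilon$ from that set is negligible.

### A. Gaussian patterns and probe oscillators

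Let $\Omega_P=\{y\in\mathbb R^{P\times D}:y^{\mathsf T}y=I\}$, with uniform probability $dy$ and overlap $R_{12}=(y^1)^{\mathsf T}y^2$. Let $g$ be an $N\times P$ standard Gaussian matrix with rows $g_i$.

**Proposition 1.** *Let $\phi_i$ be i.i.d., drawn from a finite set of smooth functions on $\mathbb R^D$ with bounded first and second derivatives.*

*(a) As $P/N\to\alpha$, in $L^2$,*
$$\frac1N\log\int_{\Omega_P}e^{\sum_{i\le N}\phi_i(y^{\mathsf T}g_i)}dy\longrightarrow\min_\pi\{\mathbb E\,\mathcal V_{\phi_1}(\pi)+\alpha S(\pi)\}.$$

*(b) If $R_{12}$ concentrates on a closed set $\mathcal C$ along every sequence with $P/N\to\alpha$, then some minimizer takes its values in $\mathcal C$.*

Part (a) is close to results of [3, 12, 13], and we claim no novelty for it. Appendix A gives a proof that also yields (b).

Let $G_j(\tau)=\cosh[\varpi_j(\beta/2-|\tau|)]$, where $|\tau|$ is distance on the circle. This is the imaginary-time covariance of a suitably scaled harmonic oscillator of frequency $\varpi_j>0$. The functions $\varpi\mapsto\cosh\varpi d$ with distinct $d\ge0$ are linearly independent. We can therefore choose finitely many frequencies with the following property:

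> For each $\tau\in\frac\eta2\mathbb Z$, the vectors $(G_j(\tau-t\eta))_t$ span all vectors of $\mathbb R^M$ that are symmetric under reflection about $\tau$.

In particular, the matrices $G_j=(G_j(t\eta-t'\eta))_{t,t'}$ span the symmetric circulant matrices. For $\kappa_j\ge0$ put $\Sigma=I+\sum_j\kappa_jG_j$.

Let $B_i$ be i.i.d. copies of a random variable $B$ with finitely many values. Put $X=N^{-1/2}\sum_ig_is_i^{\mathsf T}\in\mathbb R^{P\times M}$ and $Q=X^{\mathsf T}X/P$. Consider

$$Z^{\rm G}=e^{-\beta P/2}\int e^{\frac12\operatorname{Tr}X\Sigma X^{\mathsf T}+\sum_iB_i\mathsf e\cdot s_i}d\nu^{\otimes N}=e^{-\beta P/2}\,\mathbb E_Y\,e^{\sum_iu(B_i\mathsf e+Y^{\mathsf T}g_i/\sqrt N)},$$

where $Y$ has independent $\mathcal N(0,\Sigma)$ rows. In the joint Gibbs measure, given the spins, $Y$ equals $X\Sigma$ plus a matrix with such rows. We work throughout on the event $\|g\|\le C\sqrt N$.

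Write $Y=\sqrt P\,yA$ with $A=(Y^{\mathsf T}Y/P)^{1/2}$. Under $\mathbb E_Y$, the matrix $y$ is uniform on $\Omega_P$ and independent of $A$. The exponent is $CN$-Lipschitz in $A$. Hence Proposition 1, Cramér's theorem and Laplace's method show that $N^{-1}\log Z^{\rm G}$ converges in probability, whenever $P/N\to\alpha$, to

$$p(B,\kappa)=\max_{A\succ0}\Big\{\frac\alpha2\big[M-\beta-\operatorname{Tr}\Sigma^{-1}A^2+\log\det\Sigma^{-1}A^2\big]+\Psi(B,A)\Big\},\tag{8}$$

$$\Psi(B,A)=\min_\pi\big\{\mathbb E\,\mathcal V_{u(B\mathsf e+\sqrt\alpha A\,\cdot)}(\pi)+\alpha S(\pi)\big\}.$$

These are limits of log-partition functions. So $p$ is convex in $\kappa$, and $\Psi$ is convex and Lipschitz jointly in $A$ and the values of $B$. Since $u$ is even, both depend only on the law of $|B|$.

**Proposition 2.** *For binary patterns, $N^{-1}\log Z_M$ converges in $L^1$ to*
$$\sup_{r\ge1}\ \sup_{b\in\mathbb R^r}\Big\{p\Big(\sum_{\mu\le r}b_\mu\xi_1^\mu,\,0\Big)-\frac{|b|^2}2\Big\}.$$

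This is proved in Appendix B.

### B. Three inequalities in imaginary time

Realize the field as $Y_{\mu t}=Y^0_{\mu t}+\sum_j\sqrt{\kappa_j}\,\zeta_{\mu j}(t\eta)$. Here $Y^0$ has standard Gaussian entries, and the $\zeta_{\mu j}$ are independent oscillator paths with covariance $G_j$. After $Y^0$ is integrated out, spins and oscillators interact through a sum $\sum_tU(\sigma(t\eta),\zeta(t\eta))$ of single-time terms.

**Lemma 1.** *For any Gibbs measure of this form, with or without oscillators:*

*(i) if $h_i\perp\mathsf e$ for all $i$, then $\langle e^{\sum_ih_i\cdot s_i}\rangle\le e^{C\sum_i|h_i|^2}$, with $C=C(\beta,\Gamma,M)$;*

*(ii) for a set $E$ of single-time states and $\tau\in\frac\eta2\mathbb Z$, $\langle1_E(\tau)\rangle^M\le\langle\prod_t1_E(\tau+t\eta)\rangle$;*

*(iii) for a bounded real single-time function $O$, $\langle O(t\eta)O(t'\eta)\rangle\ge\langle O(0)\rangle^2$.*

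These are versions of Gaussian domination, the chessboard estimate and reflection positivity [14].

*Proof.* By truncation we may assume that $U$ is bounded. Let $T$ be the free transfer operator over one slice, which is positive and trace class. Put $W=T^{1/2}e^UT^{1/2}$, so that $Z=\operatorname{Tr}W^M$.

(i) Summation by parts gives $h_i\cdot s_i=\sum_ta_{it}[\sigma_i(t\eta)-\sigma_i(t\eta+\eta)]$ with $\sum_ta_{it}^2\le C|h_i|^2$. This replaces the factor $T_0=e^{\eta\Gamma\hat\sigma^x}$ of spin $i$ on slice $t$ by $T_0^{1/2}K(a_{it})T_0^{1/2}$, where
$$K(a)=T_0^{-1/2}e^{a\hat\sigma^z}T_0e^{-a\hat\sigma^z}T_0^{-1/2}.$$
Now $K(0)=I$, $K'(0)$ is antisymmetric, and $K$ grows at most exponentially. Hence $\|K(a)\|\le e^{Ca^2}$ for all real $a$. Hölder's inequality bounds $\operatorname{Tr}\prod_t[W\bigotimes_iK(a_{it})]$ by $Z\prod_{i,t}\|K(a_{it})\|$.

(ii) Put $W_E=T^{1/2}1_Ee^UT^{1/2}$ if $\tau$ is a slice, and $W_E=W^{1/2}1_EW^{1/2}$ if it is a midpoint. In both cases $W_E\succeq0$, and
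$$Z\langle1_E(\tau)\rangle=\operatorname{Tr}W_EW^{M-1},\qquad Z\Big\langle\prod_t1_E(\tau+t\eta)\Big\rangle=\operatorname{Tr}W_E^M .$$
Apply Hölder's inequality.

(iii) Let $w_a\ge0$ be the eigenvalues of $e^{U/2}Te^{U/2}$, and $d=|t-t'|$. The left side is $Z^{-1}\sum_{a,a'}|O_{aa'}|^2w_a^dw_{a'}^{M-d}$. Keep the terms $a=a'$ and use Jensen's inequality. ∎

### C. The circulant property

**Lemma 2.** *Suppose that all $\kappa_j>0$ and that $p(B,\cdot)$ is differentiable at $\kappa$. Then $Q$ concentrates at a circulant matrix $Q_*\succeq0$ with $\alpha\operatorname{Tr}Q_*\le\beta(1+\sqrt\alpha)^2$. Moreover, $A$ concentrates at $A_*=(\Sigma+\Sigma Q_*\Sigma)^{1/2}$, which is a maximizer in (8).*

*Proof.* The parameter $\kappa_j$ is conjugate to $\frac P2\operatorname{Tr}G_jQ$. By differentiability and the exponential Markov inequality, each $\operatorname{Tr}G_jQ$ concentrates at a constant. So the average of $Q$ over cyclic shifts concentrates at a circulant matrix $Q_*$. It remains to remove the averaging.

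Fix $t,t'$, possibly equal, and let $v$ be the sum of the two corresponding basis vectors. It is symmetric about $\tau=(t+t')\eta/2$. Thus there are coefficients $c_j$ with
$$v_n=\sum_jc_j\sqrt{\kappa_j}\,G_j(\tau-n\eta)\qquad\text{for all } n.$$
Consider the single-time observable
$$O=\frac1P\sum_\mu\Big(\sum_jc_j\zeta_{\mu j}\Big)^2 .$$
Given the spins, the variables $\sum_jc_j\zeta_{\mu j}(\tau+l\eta)$ are Gaussian and independent over $\mu$. They have a common variance $c_0$ and means $(Xv^{(l)})_\mu$, where $v^{(l)}$ is $v$ shifted by $l$. Since $|X|^2\le CN$, the difference
$$O(\tau+l\eta)-c_0-v^{(l)}\cdot Qv^{(l)}$$
concentrates at zero. The average of $O(\tau+l\eta)$ over $l$ therefore concentrates at $O_*=c_0+v\cdot Q_*v$.

Apply Lemma 1(ii) to $\{O>O_*+\epsilon\}$ and to $\{O<O_*-\epsilon\}$. It shows that $O(\tau)$ itself concentrates at $O_*$. Hence $v\cdot Qv$ concentrates at $v\cdot Q_*v$, and these quadratic forms determine $Q$.

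The trace bound follows from $|X|^2\le\beta\|g\|^2$. The conditional law of $Y$ gives the concentration of $A$. Every neighborhood of $A_*$ then carries almost all of $Z^{\rm G}$, so $A_*$ maximizes (8). ∎

### D. The quasi-static and ferromagnetic properties

**Lemma 3.** *In the setting of Lemma 2, let $\lambda_0=\mathsf e\cdot A_*^2\mathsf e$. The minimum defining $\Psi(B,A_*)$ is attained at a path $q\,\mathsf e\mathsf e^{\mathsf T}$ satisfying*

$$\lambda_0\,q(x)/M\le(A_*^2)_{0t}\qquad\text{for all }x\text{ and all }t\ne0.\tag{9}$$

*Proof.* Take two replicas and $v\perp\mathsf e$. Condition on $Y^1$, with $|Y^1|^2\le CN$, and write $Y_t$ for the columns of $Y$. Then $Y^1_t\cdot Y^2v$ is the sum of a centered Gaussian of variance $O(N)$ and of $\sum_ih_i\cdot s_i^2$, where $s^2$ is the second replica and
$$h_i=N^{-1/2}(g_i\cdot Y_t^1)\,\Sigma v\perp\mathsf e,\qquad\sum_i|h_i|^2\le CN.$$
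By Lemma 1(i), $(Y^1)^{\mathsf T}Y^2v/P$ concentrates at zero. The matrix $A_*$ is circulant and invertible, so $R_{12}v$ concentrates at zero for every $v\perp\mathsf e$. The same holds for $R_{12}^{\mathsf T}v$.

Next fix $t\ne0$ and $\delta>0$. For a large constant $C$, let
$$k(a,a')=e^{\theta a\cdot a'}1\{|a|^2,|a'|^2\le CP\},\qquad\theta>0.$$
Expanding the exponential writes $k$ as a sum of products $O(a)O(a')$. Given the spins and oscillators, $Y_0$ and $Y_t$ are independent, and the law of each depends only on the state at its own time. Lemma 1(iii) therefore gives
$$\langle k(Y_0^1,Y_0^2)\rangle\le\langle k(Y_0,Y_t)\rangle\le e^{\theta P[(A_*^2)_{0t}+\delta]}+e^{\theta CP-cN}.$$
The second inequality uses Lemma 2, with $c$ independent of $\theta$. For small $\theta$ the first term dominates. By Markov's inequality, the event $Y_0^1\cdot Y_0^2/P>(A_*^2)_{0t}+2\delta$ is negligible.

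Thus $R_{12}$ concentrates on the set $\mathcal C$ of matrices $q\,\mathsf e\mathsf e^{\mathsf T}$ that obey (9). For any $\delta>0$, the event $|A-A_*|\le\delta$ has Gibbs probability tending to one. On it, the conditional law of $y$ is within a factor $e^{C\delta N+o(N)}$ of the Gibbs measure of Proposition 1 with $\phi_i=u(B_i\mathsf e+\sqrt\alpha A_*\,\cdot)$. Since $\delta$ is arbitrary, negligible events for $(y^1,y^2)$ are negligible for that measure too. Apply Proposition 1(b). ∎

### E. Reduction to a single pattern

We need two observations.

The first is a stationarity principle. Suppose that $\Psi$ is convex, $h$ is smooth, and $\Psi+h$ has an interior maximum. Suppose also that a differentiable function $\tilde\Psi\ge\Psi$ equals $\Psi$ at that point. Every subgradient of $\Psi$ there equals both $-\nabla h$ and $\nabla\tilde\Psi$, so

$$\nabla(\tilde\Psi+h)=0.\tag{10}$$

We will obtain $\tilde\Psi$ by freezing a minimizing path. It is convex and differentiable in the values of $B$ and in $\lambda_k$, $k\ne0$. Indeed, for step paths the second derivatives are variances of bounded quantities, by (A1), and these bounds pass to the limit.

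The second observation concerns $\psi(b)=\mathcal V_{u(b\mathsf e+\sqrt\alpha A_*\cdot)}(q\,\mathsf e\mathsf e^{\mathsf T})$. If (9) holds, then $\psi$ is even and

$$\psi'\text{ is concave on }[0,\infty).\tag{11}$$

It suffices to check this for step paths. The first step of (2) produces the function
$$w\mapsto\log\int\exp\Big[w\,\mathsf e\cdot s+\frac\alpha2s\cdot(A_*^2-\lambda_0q_r\mathsf e\mathsf e^{\mathsf T})s\Big]d\nu .$$
By (9) this describes an Ising ferromagnet in a uniform field. Its third derivative is nonpositive for $w\ge0$ by the GHS inequality [15]. Each later step solves $2\partial_t\phi=\phi''+x_\ell(\phi')^2$. The odd function $\vartheta=\phi'''$ then solves
$$2\partial_t\vartheta=\vartheta''+2x_\ell\phi'\vartheta'+6x_\ell\phi''\vartheta .$$
Both $\vartheta$ and the coefficients are bounded, so the maximum principle on $w\ge0$ preserves its sign. This proves (11). Concavity in the field also underlies the single-pattern reduction of [3].

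*Proof of (5) and of Theorem 2 for finite $M$.* Fix $r$ and $\epsilon>0$. Let $B$ range over *all* functions $c\mapsto b_c$ of a uniform $c\in\{\pm1\}^r$, and put
$$L(\kappa)=\max_B\{p(B,\kappa)-\tfrac12\mathbb E(B-\epsilon)^2\}.$$
This function is convex. Choose a point of differentiability with $0<\kappa_j<\epsilon$, and a maximizer $B$ there. Up to a constant, the convex function $p(B,\cdot)$ touches $L$ from below, so it is differentiable at $\kappa$. Lemmas 2 and 3 supply $A_*$ and $q$.

By evenness, all $b_c\ge0$. By (10), each $b_c$ is a zero of $\psi'(b)-b+\epsilon$. This function is positive at $0$ and, by (11), concave on $[0,\infty)$. It has at most one zero there, so $B$ is a constant $b$.

Let $\epsilon\to0$ along a sequence for which $b$, $Q_*$ and $q$ converge. By continuity, the limiting constant $b$ maximizes $p(B,0)-\frac12\mathbb EB^2$ among all functions of $c$. As $r$ was arbitrary, Proposition 2 and (8) give (5).

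The limit $A=(I+Q_*)^{1/2}$ is a circulant maximizer, and Lemma 2 gives the stated bounds on its eigenvalues. The limiting path is a minimizer because $S$ is lower semicontinuous, and it still obeys (9).

Applying (10) to $b$ and to the eigenvalues of $A$ gives $b=\partial_b\mathcal V_{\phi_{\rm eff}}$ and $\chi_k=1-1/\lambda_k$. This is (7). Finally, the matrix with eigenvalues $\hat q_k$ is $\alpha(Q_*-\lambda_0\sup q\;\mathsf e\mathsf e^{\mathsf T})$. Its off-diagonal entries are nonnegative by (9). Its diagonal entries are at least as large, since $Q_*$ is circulant and positive semidefinite. ∎

## IV. The Limit of Infinite Trotter Size

*Proof of the rest of Theorem 1.* Let $\Theta=\eta\sum_tV(\sigma(t\eta))-\int_0^\beta V(\sigma(\tau))d\tau$. Jensen's inequality and shift invariance give
$$0=\langle\Theta\rangle_\infty\le\log(Z_M/Z_\infty)\le\langle\Theta\rangle_M.$$

Put $a_\pm=\frac12[\sigma(0)\pm\sigma(\eta)]$. Under $\langle\cdot\rangle_M$, the spins are independent bridges between the slices. Their conditional mean at time $x\eta$ is $c_+(x)a_++c_-(x)a_-$, where
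$$c_+(x)=\frac{\cosh[(1-2x)\eta\Gamma]}{\cosh\eta\Gamma},\qquad c_-(x)=\frac{\sinh[(1-2x)\eta\Gamma]}{\sinh\eta\Gamma}.$$
Since $V$ is multilinear and $\int_0^1c_+c_-=0$,
$$\langle\Theta\rangle_M=\beta\sum_\pm\Big(1-\int_0^1c_\pm^2\Big)\langle V(a_\pm)\rangle_M .$$

On $[-1,1]^N$ we have $-P/2\le V\le(\|\xi\|^2-P)/2$. The coefficient of the $+$ term lies in $[0,\sinh^2\eta\Gamma]$, and that of the $-$ term lies in $[0,1]$. Inserting $a_{-,i}$ replaces the factor $T_0$ of spin $i$ by
$$\tfrac12[\hat\sigma^z,T_0]=T_0^{1/2}\,(i\sinh\eta\Gamma\;\hat\sigma^y)\,T_0^{1/2}.$$
Consequently
$$\langle V(a_-)\rangle_M=-\sinh^2(\eta\Gamma)\,\frac{\operatorname{Tr}V(\hat\sigma^y)W^M}{\operatorname{Tr}W^M}\le\frac P2\sinh^2\eta\Gamma .$$
Adding the two terms gives $0\le\log(Z_M/Z_\infty)\le\frac\beta2\|\xi\|^2\sinh^2\eta\Gamma$. This proves the convergence for $M=\infty$ and (6). ∎

*Proof of Theorem 2 for $M=\infty$.* Take the solutions for finite $M$. By (7), $b\le\sqrt\beta$. Pass to a subsequence along which $b$, each $\lambda_k$ and $q$ converge.

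A spin path with $n$ jumps has $|\hat s_k|\le Cn/|k|$, uniformly in $M$, and each $\hat s_k$ converges as $M\to\infty$. Since $\sum_k(\lambda_k-1)$ is bounded, the functions $\phi_{\rm eff}$ converge locally uniformly. They are also uniformly Lipschitz. So $\mathcal V_{\phi_{\rm eff}}$ converges uniformly over Parisi paths, by the remark following (A2).

For the same reason, increasing one $\lambda_k$ by $1$ changes $\mathcal V_{\phi_{\rm eff}}$ by $o(1)$ as $|k|\to\infty$, uniformly in $M$. Convexity gives $\chi_k\to0$ uniformly, and (7) gives $\lambda_k\to1$ uniformly. Since $0\le\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1$, the sum in $\mathcal Q_M$ has uniformly small tails.

Thus $\mathcal Q_M-\alpha S$ converges uniformly over paths. The minima converge, and the limiting $q$ is a minimizer. The derivatives in (7) converge by convexity.

Finally, for almost every $x$, replace $\sup q$ by $q(x)$ in $\hat q_0$. The resulting sequence $(\hat q_k)$ is a limit of Fourier coefficients of positive measures on the circle. It is summable, so its Fourier series is nonnegative. Let $x\uparrow1$. ∎

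## V. Accuracy of the Static Approximation

SA retains only the time averages $\bar\sigma_i=\beta^{-1}\int_0^\beta\sigma_i$ in the interaction:
$$Z_{\rm SA}=\int e^{\beta V(\bar\sigma)}d\nu^{\otimes N}.$$
Up to a factor $e^{O(1)}$, this is a Hopfield model with scalar spin $\hat s_0$ and single-spin measure $e^{-\alpha\hat s_0^2/2}d\nu$. The proofs of (8) and Proposition 2 apply with $D=1$, so its free energy $f_{\rm SA}$ exists. The resulting functional is $\mathcal Q_\infty$ with $\hat q_k=0$ for $k\ne0$, averaged over the field of the condensed patterns. This is the rank-one truncation described in [8], now with replica symmetry breaking allowed.

**Theorem 3.** *For every $N$, every $P$ and every choice of binary patterns,*

$$1\le\frac{Z_\infty}{Z_{\rm SA}}\le\Big(\frac{\sinh\beta\sqrt\Gamma}{\beta\sqrt\Gamma}\Big)^P.\tag{12}$$

*For independent uniform patterns and each $\alpha_0$, there is $c=c(\alpha_0,\beta,\Gamma)>0$ such that*

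$$c\,\alpha\le f_{\rm SA}-f_\infty\le\alpha\sqrt\Gamma\qquad(0<\alpha\le\alpha_0).\tag{13}$$

So SA is exact for $P=o(N)$ and at no positive load.

*Proof of the upper bounds.* Let $X_\mu(\tau)=N^{-1/2}\sum_i\xi_i^\mu\sigma_i(\tau)$, with modes $\hat X_{\mu k}$ normalized like $\hat s_k$. For $0\le\theta\le1$ put
$$Z(\theta)=\int\exp\frac12\sum_\mu\Big[\hat X_{\mu0}^2+\theta\sum_{k\ne0}|\hat X_{\mu k}|^2\Big]d\nu^{\otimes N}.$$
Then $Z(1)=e^{\beta P/2}Z_\infty$ and $Z(0)\le e^{\beta P/2}Z_{\rm SA}$.

For $\theta<1$, observe each $\hat X_{\mu0}$ with independent Gaussian noise of variance $1/(1-\theta)$. Given the observations, the path measure is that of an Ising Hamiltonian $H$ with static longitudinal fields and transverse field $\Gamma$. The conditional variance of $\hat X_{\mu0}$ has mean at most $1/(1-\theta)$, since the observation itself is an estimator with that error.

Let $E_a$ and $p_a$ be the energies and Gibbs weights of $H$. Let $\varrho$ put mass $|(X_\mu)_{aa'}|^2(p_a-p_{a'})(E_{a'}-E_a)$ at $E_{a'}-E_a$. The spectral decomposition gives, conditionally and for $k\ne0$,
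$$\langle|\hat X_{\mu k}|^2\rangle=\int\frac{\varrho(dx)}{x^2+\omega_k^2},\qquad\int\frac{\varrho(dx)}{x^2}\le\operatorname{Var}\hat X_{\mu0},\qquad\int d\varrho=\langle[X_\mu,[H,X_\mu]]\rangle\le4\Gamma .$$
Use $(x^2+\omega^2)^{-1}\le a^2x^{-2}+(1-a)^2\omega^{-2}$, average over the observations, and optimize in $a$. The result is
$$\langle|\hat X_{\mu k}|^2\rangle_\theta\le\big(1-\theta+\omega_k^2/4\Gamma\big)^{-1}.$$
Integration over $\theta$ yields
$$\log\frac{Z(1)}{Z(0)}\le P\sum_{k\ge1}\log\Big(1+\frac{4\Gamma}{\omega_k^2}\Big)=P\log\frac{\sinh\beta\sqrt\Gamma}{\beta\sqrt\Gamma}\le P\beta\sqrt\Gamma .$$

*Proof of the lower bounds.* Let $\mathsf E$ denote expectation given $\bar\sigma$. Under it, the fluctuations $\delta\sigma_i=\sigma_i-\bar\sigma_i$ are independent, shift invariant and centered. We have
$$Z_\infty/Z_{\rm SA}=\langle\mathsf E\,e^{\Xi}\rangle_{\rm SA},\qquad\Xi=\int_0^\beta V(\delta\sigma(\tau))d\tau .$$
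Since $\mathsf E\,\Xi=0$, Jensen's inequality completes (12).

For (13), split the sites into halves $\mathsf L$ and $\mathsf R$. With probability tending to one,
$$\max_i\sum_{j\ne i}J_{ij}^2\le2\alpha,\qquad\sum_{\mathsf L\times\mathsf R}J_{ij}^2\ge\alpha N/8,\qquad\|\xi\|^2\le CN.\tag{14}$$
The first two bounds hold because the off-diagonal entries of each row of $\sqrt N J$ are i.i.d. and subgaussian.

Put $\varphi(\tau)=\sqrt{2/\beta}\cos\omega_1\tau$, $a_i=\int\varphi\,\delta\sigma_i$ and $v_i=\mathsf Ea_i^2$. Then $|a_i|\le\sqrt\beta$, and shift invariance gives $\mathsf E[a_i\,\delta\sigma_i]=v_i\varphi$. For $j\in\mathsf R$ let $H_j=\sum_{i\in\mathsf L}J_{ij}a_i$, and let $\tilde H_j$ be its truncation to $[-1,1]$. Set $\Lambda=\sum_{j\in\mathsf R}v_j\mathsf E\tilde H_j^2$.

Use the trial density $\prod_{j\in\mathsf R}(1+\epsilon a_j\tilde H_j)$, with $\epsilon\le\beta^{-1/2}$. Its relative entropy is at most $\epsilon^2\Lambda$. In the mean of $\Xi$, pairs within $\mathsf L$ contribute zero and mixed pairs contribute at least $\epsilon\Lambda$. Pairs within $\mathsf R$ contribute at least $-\alpha\beta\epsilon^2\Lambda/2$, because $V(a)\ge-\alpha|a|^2/2$. For small $\epsilon$, the Gibbs variational principle gives $\log\mathsf Ee^\Xi\ge c\Lambda$.

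By (14) and $|J_{ij}|\le\alpha$, we have $\mathsf EH_j^4\le C\,\mathsf EH_j^2$. The Cauchy–Schwarz inequality then gives $\mathsf E\tilde H_j^2\ge\mathsf E[H_j^2/(1+H_j^2)]\ge c\,\mathsf EH_j^2$. Hence
$$\log(Z_\infty/Z_{\rm SA})\ge c\sum_{\mathsf L\times\mathsf R}J_{ij}^2\langle v_iv_j\rangle_{\rm SA}.$$

Let $h_i=\sum_{l\ne i}J_{il}\bar\sigma_l$, so that $\sum_ih_i^2\le CN$. The mean of $v_i$ under $\nu$ is positive because $\Gamma>0$. Conditioning on the other sites shows that
$$\langle v_iv_j\rangle_{\rm SA}\ge c\,\langle e^{-2\beta(|h_i|+|h_j|)}\rangle_{\rm SA}.$$
By (14), the average of $|h_i|+|h_j|$ with weights $J_{ij}^2$ is bounded. A last application of Jensen's inequality gives $\log(Z_\infty/Z_{\rm SA})\ge c\alpha N$. ∎

## VI. Conclusion

At every positive load, temperature and transverse field, the equilibrium free energy is attained by a circulant, quasi-static solution with at most one condensed pattern. In this solution, replica symmetry breaking can affect only the zeroth Matsubara mode. The other modes obey the relation found in [8]. Discarding them always raises the free energy, but by at most $\alpha\sqrt\Gamma$.

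We have not determined where the scalar path $q$ is constant. Nor have we treated the limit of local stability of retrieval, the R-I line of [8], since Section III uses global optimality. Both are natural next problems.

## Appendix A: Detailed Proof of Proposition 1

The upper bound adapts Mourrat's contact-point method [16]. The lower bound is a cavity computation in the manner of [17].

### 1. Cascades and synchronization

We use the following facts from [18]. For a step path, let $(v_\gamma)_{\gamma\in\mathbb N^r}$ be the Ruelle cascade with parameters $x_1,\dots,x_r$. Let $z_\gamma$ be centered Gaussian with $\mathbb Ez_\gamma z_{\gamma'}^{\mathsf T}=\pi_{\gamma\wedge\gamma'}$. Then

$$\mathcal V_\phi(\pi)=\mathbb E\log\sum_\gamma v_\gamma\,\mathbb E_{z'\sim\mathcal N(0,I-\pi_r)}e^{\phi(z_\gamma+z')}.\tag{A1}$$

Under any such reweighting, the event $\gamma^1\wedge\gamma^2\ge\ell$ has mean probability $1-x_\ell$. Given the variables at the root, the variance of the logarithm is bounded in terms of $x_1,\dots,x_r$ alone. The *cascade array* is $R_{ll}=I$, $R_{ll'}=\pi_{\gamma^l\wedge\gamma^{l'}}$. Its law extends continuously to all Parisi paths, and $R_{12}$ is distributed as $\pi$ at a uniform point.

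We also use Panchenko's synchronization theorem [19]. There are polynomials $C_j$, $j\ge1$, such that $C_j(y^{\mathsf T}y')$ is a covariance on every $\Omega_P$, with the following property. Suppose that a sequence of random measures on the spaces $\Omega_P$ satisfies the Ghirlanda–Guerra identities
$$n\,\mathbb E\langle\psi\,C_j(R_{1,n+1})\rangle-\mathbb E\langle\psi\rangle\,\mathbb E\langle C_j(R_{12})\rangle-\sum_{l=2}^n\mathbb E\langle\psi\,C_j(R_{1l})\rangle\to0$$
for all $j,n$ and all bounded functions $\psi$ of the overlaps of $n$ replicas. Then every limit of the overlap array is the cascade array of some path $\rho$. We rescale each $C_j$ to be bounded by $1$ and $1$-Lipschitz on $\{\|R\|\le1\}$.

Suppose the arrays converge to that of $\rho$. Let $\phi_1,\dots,\phi_m$ be continuous, with $-C(1+|z|^2)\le\phi_i(z)\le C(1+|z|)$. For fresh Gaussian vectors $g_i$,

$$\mathbb E\log\big\langle e^{\sum_{i\le m}\phi_i(y^{\mathsf T}g_i)}\big\rangle\to\sum_{i\le m}\mathcal V_{\phi_i}(\rho).\tag{A2}$$

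For bounded $\phi_i$, approximate the logarithm by polynomials and use (A1). In general, each $y^{\mathsf T}g_i$ is standard Gaussian, and the logarithm is bounded in $L^2$ by Jensen's inequality. Hence the left side is continuous under locally uniform convergence of the $\phi_i$ with common growth bounds, *uniformly over the random measure*. This permits truncation. The same argument extends $\mathcal V_\phi$ continuously to all paths. It also applies when $(g_i)$ is $\sqrt P$ times a uniform orthonormal frame.

Next, $\mathcal V_\phi$ is monotone:

$$\int_x^1\rho\succeq\int_x^1\pi\ \text{ for all }x\quad\Longrightarrow\quad\mathcal V_\phi(\rho)\le\mathcal V_\phi(\pi).\tag{A3}$$

By block averaging, it suffices to treat step paths on a common grid. Gaussian interpolation in (A1), from $\pi$ to $\rho$, gives the derivative
$$-\frac12\sum_\ell(x_{\ell+1}-x_\ell)\operatorname{Tr}\big[(\rho_\ell-\pi_\ell)\,\mathbb E\,m_\ell m_\ell^{\mathsf T}\big].$$
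Here $m_\ell=\nabla\phi^{(\ell)}(z_0+\dots+z_\ell)$, and the law of the $z_\ell$ is tilted by $\prod_\ell e^{x_\ell(\phi^{(\ell)}-\phi^{(\ell-1)})}$. Under this law $m_\ell$ is a martingale, so $\mathbb Em_\ell m_\ell^{\mathsf T}$ is nondecreasing. Summation by parts proves (A3).

For a step path, direct Gaussian integration in (2) gives

$$S_\epsilon(\pi):=\frac D2\log\frac\epsilon{1+\epsilon}-\mathcal V_{-|\cdot|^2/2\epsilon}(\pi)=S\Big(\frac\pi{1+\epsilon}\Big).\tag{A4}$$

The function $S_\epsilon$ is continuous on all paths. By (A3), it is nonnegative and increases as $\epsilon\downarrow0$. We define $S=\sup_\epsilon S_\epsilon$. This extends (3), and the minimum in Proposition 1 equals the infimum over step paths with $\pi_r\prec I$.

### 2. The perturbation

Let $h_j$ be independent Gaussian fields with covariances $C_j$. Add to the exponent the term
$$\varsigma\sum_j2^{-j}\theta_jh_j(y),\qquad\varsigma=N^{3/8},\qquad\theta\in[1,3]^{\mathbb N}.$$
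By Dudley's bound, its supremum norm has mean $O(N^{7/8})$. It therefore changes neither the limit nor the negligible events. If $F$ is the mean log-partition function, integration by parts gives $|\partial_{\theta_j}F|\le2\varsigma^24^{-j}\theta_j$.

Every log-partition function below has variance $O(N)$. This follows from the cascade bound above, the Gaussian Poincaré inequality, and the Efron–Stein or Poisson Poincaré inequality, since one site contributes $O(1)$ in $L^2$.

Put $\delta=N^{-1/8}$, and let $D_jF\ge0$ be the second difference of $F$ in $\theta_j$ with step $\delta$. We claim that

$$D_jF=o(N^{5/8})\text{ for every }j\quad\Longrightarrow\quad\text{the Ghirlanda–Guerra identities hold.}\tag{A5}$$

Indeed, with $a=2^{-j}\delta\varsigma$,
$$a\langle|h_j-c|\rangle\le\log2+\max_\pm\log\langle e^{\pm a(h_j-c)}\rangle .$$
Choose the constant $c$ so that the two logarithms have the same mean. That mean is $D_jF/2$, and their fluctuations are $O(\sqrt N)$. So $\mathbb E\langle|h_j-c|\rangle=o(\varsigma)$. Integration by parts in $\mathbb E\langle\psi h_j(y^1)\rangle-\mathbb E\langle\psi\rangle\mathbb E\langle h_j\rangle$ now proves (A5).

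### 3. Upper bound

Fix a step path $\pi$ with $\pi_r\prec I$. Enlarge the system by the cascade index $\gamma$, and add $\sqrt P\operatorname{Tr}y^{\mathsf T}H_\gamma$ to the exponent. The rows of $H_\gamma$ are independent Gaussian processes with covariance $\sum_{\ell\le\gamma\wedge\gamma'}a_\ell$, where $a_0,\dots,a_r\succeq0$. Take a Poisson number of sites with mean $t\le N$, and write $F_t(a,\theta)$ for the mean log-partition function. Define

$$\mathcal G(t)=\max_{a,\theta}\Big\{F_t(a,\theta)-\frac P2\sum_{\ell=0}^r\operatorname{Tr}a_\ell\Big(I-\int_{x_\ell}^1\pi\Big)-6\varsigma^2\sum_j4^{-j}(\theta_j-2)^2\Big\}.$$

Gaussian concentration at each level of the cascade recursion gives
$$F_t(a,\theta)-F_t(0,\theta)\le\frac P2\sum_\ell x_\ell\operatorname{Tr}a_\ell+P\Big(D\sum_\ell\operatorname{Tr}a_\ell\Big)^{1/2}.$$
Since $I-\int_{x_\ell}^1\pi\succ x_\ell I$, the maximum is attained, with $a$ bounded uniformly in $N$ and $t$.

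At a maximizer, $|\theta_j-2|\le1/2$ and $D_jF\le12\varsigma^2\delta^2$. So (A5) applies. Varying $a_\ell$ in positive semidefinite directions gives
$$\mathbb E\langle R_{12}1\{\gamma^1\wedge\gamma^2\ge\ell\}\rangle\succeq\int_{x_\ell}^1\pi .$$

Let $\rho$ be a limit path along any sequence of times $t$ and maximizers. The event in this display has probability $1-x_\ell$, and $v\cdot\rho(x)v$ is nondecreasing for each $v$. Hence $\int_x^1\rho\succeq\int_x^1\pi$ at the grid points. Between them the left side is concave and the right side is affine, so the inequality holds for all $x$.

The function $\mathcal G$ is Lipschitz. Almost everywhere, its derivative equals $\partial_tF_t=\mathbb E\log\langle e^{\phi(y^{\mathsf T}g)}\rangle$ at a maximizer, with a fresh site $(\phi,g)$. By (A2) and (A3),
$$\mathcal G(N)\le\mathcal G(0)+N\,\mathbb E\mathcal V_{\phi_1}(\pi)+o(N).$$
Taking $a=0$ and $\theta_j=2$ shows that the original mean log-partition function is at most $\mathcal G(N)+o(N)$. It remains to prove $\mathcal G(0)\le PS(\pi)+o(N)$.

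Write a standard Gaussian $P\times D$ matrix as $w=\sqrt P\,yK$, and condition on $\|K^2-I\|\le P^{-1/4}$. This event has probability tending to one, and by symmetry the conditional mean of $K$ is $c_PI$ with $c_P\to1$. Apply Jensen's inequality in $K$. Then insert the factor $e^{\frac12\operatorname{Tr}(L-I)(PI-w^{\mathsf T}w)}=e^{o(P)}$ and drop the conditioning. For bounded $L\succ0$ this gives
$$\log\int e^{\sqrt P\operatorname{Tr}y^{\mathsf T}H}dy\le\frac P2\big[\operatorname{Tr}(L-I)-\log\det L\big]+\frac{\operatorname{Tr}HL^{-1}H^{\mathsf T}}{2c_P^2}+o(P).$$

Absorb $c_P$ into $a$, at a cost $o(P)$. Choose $L=L_r$, where $L_0=\Delta_0^{-1}$ and $L_\ell=L_{\ell-1}+x_\ell a_\ell$. The cascade recursion is now Gaussian, and $I-\int_{x_\ell}^1\pi=\Delta_\ell+x_\ell\pi_\ell$. So $2\mathcal G(0)/P$ is at most $o(1)$ plus
$$\operatorname{Tr}(L_r-I)-\log\det L_r+\sum_{\ell=1}^r\frac1{x_\ell}\log\frac{\det L_\ell}{\det L_{\ell-1}}+\operatorname{Tr}a_0L_0^{-1}-\sum_{\ell=0}^r\operatorname{Tr}a_\ell(\Delta_\ell+x_\ell\pi_\ell).$$
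The terms in $a_0$ cancel. Substitute $a_\ell=(L_\ell-L_{\ell-1})/x_\ell$ and use $\Delta_\ell+x_\ell\pi_\ell=\Delta_{\ell-1}+x_\ell\pi_{\ell-1}$. The expression telescopes to
$$2S(\pi)-\sum_{\ell=1}^r\Big(\frac1{x_\ell}-\frac1{x_{\ell+1}}\Big)\big[\operatorname{Tr}L_\ell\Delta_\ell-\log\det L_\ell\Delta_\ell-D\big].$$
Each bracket is nonnegative, which proves the upper bound.

### 4. Lower bound

Now omit the cascade. Let $F_{n,p}(\theta)$ be the perturbed mean log-partition function with $n$ sites on $\Omega_p$. Fix $\epsilon>0$ and a large integer $m$. We grow the system from about $N/m$ sites to $N$ sites in steps of $m$, keeping $p=\lfloor nP/N\rfloor$. Each step raises $p$ by some $k$ with $|k-\alpha m|\le2$. Brackets refer to the system $(n,p+k)$.

Write the last $k$ rows of $y\in\Omega_{p+k}$ as $w/\sqrt p$. The other rows are $y'(I-w^{\mathsf T}w/p)^{1/2}$, where under $dy$ the matrix $y'$ is uniform on $\Omega_p$ and independent of $w$. At fixed $w$, the overlaps of $y$ and of $y'$ differ by $O(|w|^2/p)$. Gaussian interpolation then shows that the mean log-partition function at fixed $w$ is at least $F_{n,p}-C|w|^2$.

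Tilt the law of $w$ by $e^{-|w|^2/2\epsilon}$ and apply Jensen's inequality. Since $w$ is asymptotically standard Gaussian under $dy$,
$$F_{n,p+k}+\mathbb E\log\langle e^{-|w|^2/2\epsilon}\rangle\ge F_{n,p}+\frac{kD}2\log\frac\epsilon{1+\epsilon}-Ck\epsilon-o(1).$$
The disorder is rotation invariant in law. So in the bracket, the last $k$ coordinate directions may be replaced by an independent uniform frame.

Suppose the overlap array converges to that of $\rho$. Apply (A2) to this frame and to the $m$ new sites, and use (A4). We obtain

$$F_{n+m,p+k}-F_{n,p}\ge m\,\mathbb E\mathcal V_{\phi_1}(\rho)+kS_\epsilon(\rho)-Ck\epsilon-o(1).\tag{A6}$$

The same estimates show that these increments are bounded below uniformly in $\theta$.

Let the $\theta_j$ be independent and uniform on $[1,3]$. Telescoping gives $\mathbb E_\theta D_jF\le C\varsigma^2\delta^2=C\sqrt N$. Thus any sequence $n=n(N)$ has a subsequence along which (A5) applies for almost every $\theta$. Under the hypothesis of (b), every limit path takes values in $\mathcal C$. For (a), let $\mathcal C$ contain all matrices.

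Let $\mu_\epsilon$ be the minimum of $\mathbb E\mathcal V_{\phi_1}+\alpha S_\epsilon$ over $\mathcal C$-valued paths. By Fatou's lemma and (A6), the $\theta$-averaged increments are at least $m\mu_\epsilon-Cm\epsilon-C_\epsilon-o(1)$, uniformly in $n$. The initial system contributes $O(N/m)+o(N)$. Summing and letting $m\to\infty$ gives the lower bound $\mu_\epsilon-C\epsilon$.

As $\epsilon\downarrow0$, compactness and monotonicity show that $\mu_\epsilon$ tends to the minimum of $\mathbb E\mathcal V_{\phi_1}+\alpha S$ over $\mathcal C$-valued paths. Together with the upper bound and the variance estimate, this proves (a) and (b). ∎

## Appendix B: Detailed Proof of Proposition 2

We follow the separation of large and small coordinates in [3]. Lemma 1(i) is added to make the large coordinates static.

Use the Hubbard–Stratonovich representation of Section III A with $\Sigma=I$, and now write $Y_\mu\in\mathbb R^M$ for the rows of $Y$. Given the spins, $Y-X$ is standard Gaussian. So for a large constant $R$, the event $|Y|^2\le RN$ has Gibbs probability tending to one, for binary or Gaussian patterns and in any external field.

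For $\delta>0$ and $b\in\mathbb R^r$, let $Z_\delta(b)$ be the partition function with fields $B_i=\sum_{\mu\le r}b_\mu\xi_i^\mu$ and the remaining $P-r$ patterns, restricted to
$$|Y|^2\le RN,\qquad\max_\mu|Y_\mu|\le\delta\sqrt N.$$
Its logarithm is convex and $O(\sqrt N)$-Lipschitz in the pattern entries. It therefore has subgaussian fluctuations of order $\sqrt N$, by [20] for the binary entries.

If the remaining patterns are Gaussian, rotation invariance shows that the restriction has mean Gibbs probability tending to one. In that case $N^{-1}\mathbb E\log Z_\delta(b)\to p(B,0)$. The convergence is locally uniform in $b$, by the Lipschitz bound.

To return to binary patterns, interpolate by $\sqrt t\,\xi+\sqrt{1-t}\,g$. Use Gaussian integration by parts for $g$, and $|\mathbb E\xi F(\xi)-\mathbb EF'(\xi)|\le\sup_{[-1,1]}|F''|$ for a sign $\xi$. The third derivative of $\log Z_\delta$ in entry $(i,\mu)$ is at most $CN^{-3/2}\langle|Y_\mu|^3\rangle$ in absolute value. Moving that entry by at most $2$ changes the Gibbs weights by a bounded factor. The total error is thus at most
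$$CN^{-1/2}\sup_t\mathbb E\Big\langle\sum_\mu|Y_\mu|^3\Big\rangle_t\le CR\delta N .$$
Hence, for binary patterns and locally uniformly in $b$,

$$\big|N^{-1}\mathbb E\log Z_\delta(b)-p(B,0)\big|\le CR\delta+o(1).\tag{B1}$$

For the lower bound, use $\frac12|X_\mu|^2\ge\sqrt N\,b_\mu\,\mathsf e\cdot X_\mu-\frac12Nb_\mu^2$ for $\mu\le r$. This gives $Z_M\ge e^{-N|b|^2/2-O(1)}Z_\delta(b)$.

For the upper bound, Lemma 1(i) shows that the component of each $Y_\mu$ orthogonal to $\mathsf e$ is subgaussian, with a constant independent of $N$. With Gibbs probability tending to one, all these components are at most $N^{1/4}$, and at most $R/\delta^2$ rows have norm above $\delta\sqrt N$.

Replace each such large row by $\sqrt N\,b_\mu\mathsf e$ with $b_\mu\in N^{-1/2}\mathbb Z$. This changes the exponent, including the Gaussian weight, by $O(N^{3/4})$. There are only polynomially many choices of these rows and of $b$. So $Z_M$ is at most $e^{o(N)}$ times the maximum of polynomially many variables, each distributed as some $e^{-N|b|^2/2}Z_\delta(b)$ with $r$ and $b$ bounded.

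Subgaussian concentration and (B1), followed by $\delta\downarrow0$, give convergence in probability to the stated supremum. The bound $|\log Z_M|\le CN+\beta\|\xi\|^2$ upgrades this to $L^1$. ∎
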